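# Tight matrix-vector complexity of weakly smooth max-type convex optimization with given prox-function sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a max-type convex function $h(Ax)$ over a compact convex set. The set and the outer function $h$, which can be nonsmooth, weakly smooth or smooth, are known, and $A$ is accessed through products with $A$ and $A^\top$. The guarantees of smoothing methods for this problem grow with the sizes of two prox-functions. We determine, up to absolute constants, the best error after $T$ rounds of products, in the worst case over all geometries with given prox-function sizes. The result covers every Hölder exponent, every pair of sizes and every $T$. The optimal error is attained by the best of four classical schemes: accelerated gradient or conditional gradient, with or without smoothing. The lower bound holds for randomized methods that make $P$ products with each of $A$ and $A^\top$ per round, in dimension $O(PT^{13})$. Its proof hides a chain of vectors from a known tree code inside Gaussian matrices.

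**Keywords** Convex optimization · Smoothing · Oracle complexity · Saddle-point problem · Randomized lower bound

## 1 Introduction

### 1.1 Problem description

We consider the problem

$$f^*:=\min_{x\in X}\{f(x):=h(Ax)\},\qquad h(r):=\max_{y\in Y}\{\langle r,y\rangle-\chi(y)\}.\tag{1}$$

Here $X\subset\mathbb R^{d_X}$ and $Y\subset\mathbb R^{d_Y}$ are compact and convex, and $\chi:Y\to\mathbb R$ is closed and convex. The two spaces carry arbitrary norms $\|\cdot\|_X$ and $\|\cdot\|_Y$, and $|\cdot|$ denotes the norm dual to $\|\cdot\|_Y$. We assume that $X$ lies in the unit ball of $\|\cdot\|_X$ and that

$$\|A\|:=\max\{\langle Ax,y\rangle:\|x\|_X\le1,\ \|y\|_Y\le1\}\le L_A .$$

We also assume that, for some $L>0$ and $\rho\in[0,1]$,

$$h(r+u)-h(r)-\langle y,u\rangle\le\frac{L}{1+\rho}|u|^{1+\rho},\qquad\forall\,r,u\in\mathbb R^{d_Y},\ y\in\partial h(r).\tag{2}$$

For $\rho=0$, condition (2) holds whenever $L$ is at least the diameter of $Y$. The cases $\rho\in(0,1)$ and $\rho=1$ are the weakly smooth and smooth ones.

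A *prox-function of size* $\Omega\ge1$ for a norm $\|\cdot\|$ is a function $v$ on the whole space that is strongly convex with modulus 1 in that norm and satisfies

$$0\le v(z)\le\frac\Omega2\|z\|^2,\qquad\forall z.\tag{3}$$

For example, the Euclidean norm admits size 1, and the $\ell_1$ norm on $\mathbb R^d$ admits size $O(\log d)$. We are given prox-functions $v_X,v_Y$ of sizes $\Omega_X,\Omega_Y\in[1,\infty]$ for the two norms. Size $\infty$ means that none is supplied.

We call all the data other than $A$ a *setup*. A method knows the setup and may compute with it at no cost. In one *round of width $P$*, it multiplies $A$ by at most $P$ vectors, sees the results, and then multiplies $A^\top$ by at most $P$ vectors. These vectors, and the output $\hat x\in X$, are arbitrary Borel functions of the earlier answers and a random seed. A round of width one is enough to compute a value and a subgradient of $f$, or of any function obtained by smoothing $h$. Our goal is to find the smallest error $f(\hat x)-f^*$ that can be guaranteed after $T$ rounds.

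Below, $\|\cdot\|_2$ is the Euclidean or spectral norm, $\mathbb B$ is the Euclidean unit ball, and $\Pi_F$ is the orthogonal projector onto a subspace $F$.

### 1.2 Related work

For $\rho=0$, Nesterov's smoothing [18] and Nemirovski's prox-method [15] have error $O(LL_A\sqrt{\Omega_X\Omega_Y}/T)$. Black-box methods have error of order $T^{-1/2}$ in this case, and $T^{-(1+3\rho)/2}$ in general [14, 17, 19].

Lan [14] combined smoothing with level-bundle methods. Chen, Ye and Zhang [3], whose paper is our starting point, extended this to weakly smooth problems with functional constraints. In their analysis, a gap reduction procedure started at gap $\Delta$ spends $O(\|A\|\sqrt{D_{v,Y}/\sigma_v}/\Delta)$ iterations on a max-type term, against $O(\Delta^{-2/(1+3\rho)})$ on a generic term. The ratio $D_{v,Y}/\sigma_v$ of Bregman diameter to modulus plays the role of $\Omega_Y$, and a large ratio can cancel the advantage of the max-type structure. Dual subgradient and conditional gradient methods [4, 10, 13, 20] need no prox-function on $X$, but converge more slowly.

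It is not evident that the prox-function sizes should appear at all. For smooth problems, their choice is studied in [5]. Sherman [24] avoids the large size of the $\ell_\infty$ norm in box-simplex games, using also the absolute values of the entries of $A$. For simplex-simplex and ball-simplex games, Karmarkar, O'Carroll and Sidford [11] improve the smoothing bound $\tilde O(\epsilon^{-1})$ to $\tilde O(\epsilon^{-2/3})$ products.

The existing lower bounds do not settle the matter. Nemirovsky [16] and Ouyang and Xu [21] show that the order $1/T$ is optimal for deterministic methods on Euclidean balls, where $\Omega_X=\Omega_Y=1$. Kornowski and Shamir [12] prove a deterministic bound of $\tilde\Omega(\epsilon^{-2/3})$ for games over a simplex, and Wu and Fang [28] give randomized lower bounds for such games. Randomized matrix-vector lower bounds for Euclidean problems appear in [2, 25].

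Other lower bounds hide more than the matrix. Those of [8, 17] cover non-Euclidean sets but treat the whole objective as a black box. Those of [10, 13] restrict access to the feasible set. Neither kind applies when only $A$ is unknown.

### 1.3 Contribution

Define

$$\omega_X:=\min\{\Omega_X,T\},\quad\omega_Y:=\min\{\Omega_Y,T^{\frac{1-\rho}{1+\rho}}\},\quad\mathcal E(T):=L\left(\frac{L_A\sqrt{\omega_X\omega_Y}}{T}\right)^{1+\rho}.\tag{4}$$

Our main result, Theorem 8, is that $\mathcal E(T)$ is the optimal worst-case error up to absolute constants. A deterministic method of width one achieves $9\mathcal E(T)$ on every setup. Conversely, for all values of the parameters there is a setup of dimension $O(PT^{13})$ on which no randomized method of width $P$ does better than a constant times $\mathcal E(T)$.

With $K:=L_A(L/\epsilon)^{1/(1+\rho)}$, the inequality $\mathcal E(T)\le\epsilon$ holds exactly when $T$ is at least the smallest entry of Table 1.

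**Table 1** Rounds needed for accuracy $\epsilon$. The minimum of the four entries is optimal in the worst case, up to an absolute constant factor in $K$. For $\rho=0$ and $K>1$ the last entry is $+\infty$

| | With smoothing | Without smoothing |
|---|---|---|
| Accelerated gradient | $\sqrt{\Omega_X\Omega_Y}\,K$ | $(\sqrt{\Omega_X}\,K)^{2(1+\rho)/(1+3\rho)}$ |
| Conditional gradient | $\Omega_YK^2$ | $K^{(1+\rho)/\rho}$ |

The upper bound uses known techniques, and our contribution is the lower bound. To our knowledge, it is the first that matches the smoothing bound jointly in the accuracy and in both prox-function sizes. It also locates the threshold at which the structure exploited in [3, 14, 18] stops helping. Once $\Omega_Y\ge T^{(1-\rho)/(1+\rho)}$, full knowledge of $h$ and products with $A$ and $A^\top$ give no better worst-case order than black-box subgradients of $f$.

The result is a worst case over setups. Particular geometries, such as those in [11], can be easier. Our hard sets come from a probabilistic argument, and we have not optimized their dimension. We count only products with the matrix.

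### 1.4 Paper organization

Section 2 describes the method and the worst-case instances. Section 3 proves the matching bounds. Section 4 specializes them to least squares and to nonsmooth regression, and Section 5 concludes.

## 2 Optimal method and worst-case instances

By rescaling $A$, $Y$ and $\chi$, we may assume $L=L_A=1$ when proving either bound.

### 2.1 The method

As in [6, 19], concavity of $a\mapsto a^{(1+\rho)/2}$ turns (2) into

$$h(r+u)-h(r)-\langle y,u\rangle\le\frac{t^{\rho-1}}2|u|^2+\frac{t^{1+\rho}}2,\qquad\forall\,t>0,\ y\in\partial h(r).\tag{5}$$

The following variant of the smoothing in [18] takes advantage of (5).

**Proposition 1** *Let $\Omega_Y<\infty$ and $t>0$. There is a differentiable convex function $h_t$, depending only on $t$ and the setup, such that $h-t^{1+\rho}/2\le h_t\le h$ and*

$$h_t(r+u)-h_t(r)-\langle\nabla h_t(r),u\rangle\le\frac{\Omega_Yt^{\rho-1}}2|u|^2,\qquad\forall\,r,u.$$

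*Proof* Put $\eta=t^{1-\rho}/\Omega_Y$ and

$$\chi_t(y):=\sup\{\langle y,\bar r\rangle-h(\bar r)+\eta\,v_Y(y-\bar y):\ \bar r\in\mathbb R^{d_Y},\ \bar y\in\partial h(\bar r)\}.$$

Taking conjugates in (5) gives, for every such pair $(\bar r,\bar y)$,

$$h^*(y)\ge\langle y,\bar r\rangle-h(\bar r)+\frac{t^{1-\rho}}2\|y-\bar y\|_Y^2-\frac{t^{1+\rho}}2.$$

Together with (3), this yields $h^*\le\chi_t\le h^*+t^{1+\rho}/2$. The function $\chi_t$ is a supremum of continuous $\eta$-strongly convex functions, so it is closed and $\eta$-strongly convex. Hence $h_t:=\chi_t^*$ has a $1/\eta$-Lipschitz gradient and satisfies both claims. □

Algorithm 1 is a standard three-sequence scheme. For $\gamma>0$ it is an accelerated gradient method [26], and for $\gamma=0$ it is a conditional gradient method with averaging [13]. We write $\ell_g(z,x):=g(z)+\langle g'(z),x-z\rangle$ for a cutting plane of $g$, where $g'(z)$ is given by the chain rule. Each cutting plane costs one round of width one.

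**Algorithm 1** Method with $T$ rounds

1. (Choose the model) If $\Omega_Y\le T^{(1-\rho)/(1+\rho)}$, set $t=\sqrt{\omega_X\Omega_Y}/T$, $g(x)=h_t(Ax)$ and $\mu=\Omega_Yt^{\rho-1}$. Otherwise set $t=\sqrt{\omega_X}/T^{3/2}$, $g=f$ and $\mu=t^{\rho-1}$.
2. (Choose the prox-term) Set $\gamma=2\mu$ if $\Omega_X\le T$, and $\gamma=0$ otherwise. Let $\Psi_0=\gamma v_X$, which is zero if $\gamma=0$, and let $x_0=x_0^u$ minimize $\Psi_0$ on $X$.
3. (Iterate) For $k=1,\dots,T$, with $\alpha_k=2/(k+1)$, set
$$x_k^l=(1-\alpha_k)x_{k-1}^u+\alpha_kx_{k-1},\qquad\Psi_k=\Psi_{k-1}+k\,\ell_g(x_k^l,\cdot),$$
$$x_k\in\arg\min_{x\in X}\Psi_k(x),\qquad x_k^u=(1-\alpha_k)x_{k-1}^u+\alpha_kx_k.$$
4. Output $x_T^u$.

### 2.2 The instances

Fix integers $T,P\ge1$ and a sufficiently large absolute integer constant $C$. Set

$$\begin{gathered}J=4T+3,\quad s=PJ,\quad\beta=CPJ^9,\quad N=3^\beta,\quad n=J\beta,\\ \delta=\frac{10^{-3}}J,\quad m=\frac{16n}{\delta^2},\quad\theta=\frac{100J^4s}n=\frac{100}{CJ^5},\quad R=3\sqrt T.\end{gathered}\tag{6}$$

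Let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$. We call $c_1,\dots,c_N\in\mathbb R^m$ *balanced* if, for every polynomial $q$ of degree at most two,

$$\Big|\frac1N\#\{i:q(c_i)>0\}-\gamma_m(q>0)\Big|\le N^{-1/3}.\tag{7}$$

Consider the complete $N$-ary tree of depth $J$. We attach a vector $c_\nu\in\mathbb R^m$ to each non-root node $\nu$, and put $z_\nu:=\sqrt{\pi/(2m)}\,\operatorname{sign}(c_\nu)$, with signs in $\{-1,1\}$.

We use three standard estimates. The first two can be found in [27], and the third in [7, Chaps. 12–13].

- A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $e^{-a^2/(2\sigma^2)}$.
- A standard Gaussian $m\times n$ matrix has spectral norm above $\sqrt m+\sqrt n+a$ with probability at most $e^{-a^2/2}$.
- The positivity sets of a $d$-dimensional space of functions have VC dimension at most $d$. On such a class, the empirical measure of $N$ independent samples has uniform error above $a$ with probability at most $8(N+1)^de^{-Na^2/32}$.

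**Proposition 2** *The vectors $c_\nu$ can be chosen so that:*

(a) *the vectors at the $N$ children of each internal node are balanced;*

(b) *$|\langle c_\nu,z_{\nu'}\rangle/\sqrt m-\mathbf 1[\nu=\nu']|\le\delta$ for all non-root nodes $\nu,\nu'$ of equal depth;*

(c) *$\|c_\nu\|_2\le1.1\sqrt m$ for all non-root nodes $\nu$.*

*Proof* Draw the vectors independently from $\gamma_m$. Property (a) fails with probability at most $8N^J(N+1)^{(m+1)^2}e^{-N^{1/3}/32}$. Since $N=3^\beta$ and $J,m\le\beta^2$ for large $C$, this tends to zero as $C\to\infty$, uniformly in $T$ and $P$.

For $\nu\ne\nu'$, the variable $\langle c_\nu,z_{\nu'}\rangle/\sqrt m$ is centered Gaussian with variance $\pi/(2m)$. For $\nu=\nu'$ it equals $\sqrt{\pi/2}\,\|c_\nu\|_1/m$, which has mean 1 and Lipschitz constant $\sqrt{\pi/(2m)}$. As $N^J\le e^{2n}$, property (b) fails with probability at most $4e^{4n-m\delta^2/\pi}\le4e^{-n}$.

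Property (c) fails with probability at most $2e^{2n-m/200}$. The three probabilities sum to less than one. □

We fix such vectors once and for all. Every method is allowed to know them.

The variables are split into blocks

$$x=(x_1,x_3,\dots,x_J),\qquad y=(y_0,y_2,\dots,y_{J-1}),$$

where $y_0\in\mathbb R$ and all other blocks lie in $\mathbb R^m$. Thus $d_X,d_Y\le Jm=O(PT^{13})$. For a leaf $\nu$, let $\nu|j$ be its ancestor at depth $j$, and put

$$x^\nu:=(z_{\nu|1},z_{\nu|3},\dots,z_{\nu|J}),\qquad y^\nu:=(1,z_{\nu|2},\dots,z_{\nu|J-1}).$$

These vectors have squared Euclidean norm at most $\pi(T+1)\le R^2$. Define $b:=(1,0,\dots,0)\in\mathbb R^{d_Y}$ and

$$\begin{gathered}X_0:=\operatorname{conv}\{\pm x^\nu\},\qquad Y_0:=\operatorname{conv}\{\pm y^\nu\},\\ \mathcal B_X:=\operatorname{conv}(X_0\cup\mathbb B),\qquad\mathcal B_Y:=\operatorname{conv}(Y_0\cup\mathbb B).\end{gathered}\tag{8}$$

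Only the matrix is random.

**Procedure 1** Sampling the matrix $A$

1. (Path) Draw a uniformly random leaf $\nu^*$. Put $x^*=x^{\nu^*}$ and $y^*=y^{\nu^*}$.
2. (Chain) Independently, draw independent Haar-distributed orthogonal $n\times n$ matrices $O_1,\dots,O_J$. Let $w_0$ be a fixed unit vector in $\mathbb R^n$, and put $w_j=O_jw_{j-1}$.
3. (Masks) Independently, draw independent standard Gaussian $m\times n$ matrices $Z_1,\dots,Z_J$. Put $U_0=w_0^\top$ and, for $j\ge1$,
$$M_j=\tfrac1{\sqrt2}\,c_{\nu^*|j}\,w_j^\top+Z_j\big(I-(1-\tfrac1{\sqrt2})w_jw_j^\top\big),\qquad U_j=\sqrt{2/m}\,M_j.\tag{9}$$
4. (Matrix) Writing $\zeta_j=x_j$ for odd $j$ and $\zeta_j=y_j$ for even $j$, define $A$ by
$$\langle Ax,y\rangle=\sum_{j=1}^J(-1)^{j-1}\langle O_jU_{j-1}^\top\zeta_{j-1},\,U_j^\top\zeta_j\rangle.$$

With $\xi_j:=U_j^\top\zeta_j$, the blocks of the two products are

$$\begin{aligned}(Ax)_j&=U_j(O_{j+1}^\top\xi_{j+1}-O_j\xi_{j-1})&&(j\text{ even}),\\ (A^\top y)_j&=U_j(O_j\xi_{j-1}-O_{j+1}^\top\xi_{j+1})&&(j\text{ odd}),\end{aligned}\tag{10}$$

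where terms involving $\xi_{-1}$ or $\xi_{J+1}$ are omitted.

The alternating chain is the classical hard example of [16, 21], also used in [12]. The tree keeps its range small: a path that leaves $\nu^*$ never returns, so almost all differences in (10) nearly cancel at every vertex. Trees are also the classical obstruction to uniform convexity [22].

The masks defeat randomized methods. Without the matrices $Z_j$, the rank of $A$ would be $O(T)$, and random products would expose the path. With them, the vectors on the path are hidden in random subspaces whose dimension far exceeds the number of products.

## 3 Complexity analysis

We begin with the upper bound. Its proof applies to any finite convex $h$ satisfying (2).

**Lemma 3** *Algorithm 1 returns a point with $f(x_T^u)-f^*\le9\mathcal E(T)$.*

*Proof* By Proposition 1 or (5),

$$g(x')\le\ell_g(x,x')+\frac\mu2\|x'-x\|_X^2+\varepsilon,$$

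where $\varepsilon=0$ in the first case of Step 1 and $\varepsilon=t^{1+\rho}/2$ in the second. Put $a_k=k(k+1)/2$, so that $a_k\alpha_k=k$ and $a_k\alpha_k^2\le2$. Since $x_k^u-x_k^l=\alpha_k(x_k-x_{k-1})$, convexity gives

$$a_kg(x_k^u)\le a_{k-1}g(x_{k-1}^u)+k\,\ell_g(x_k^l,x_k)+\mu\|x_k-x_{k-1}\|_X^2+a_k\varepsilon.$$

The function $\Psi_{k-1}$ is $\gamma$-strongly convex and is minimized on $X$ at $x_{k-1}$. Hence

$$k\,\ell_g(x_k^l,x_k)\le\Psi_k(x_k)-\Psi_{k-1}(x_{k-1})-\frac\gamma2\|x_k-x_{k-1}\|_X^2.$$

We sum over $k$ and use $\Psi_0\ge0$ and $\Psi_T\le\Psi_0+a_Tg$. For every $x\in X$, this gives

$$g(x_T^u)-g(x)\le\frac{\Psi_0(x)+(\mu-\gamma/2)\sum_k\|x_k-x_{k-1}\|_X^2}{a_T}+T\varepsilon\le\frac{8\mu\omega_X}{T^2}+T\varepsilon,$$

because the numerator is at most $\mu\Omega_X$ if $\gamma=2\mu$, and at most $4\mu T$ if $\gamma=0$.

In the first case of Step 1, the error in $f$ is therefore at most $8t^{1+\rho}+t^{1+\rho}/2$, and $t^{1+\rho}=\mathcal E(T)$. In the second case it is at most $8.5\,Tt^{1+\rho}$, and $Tt^{1+\rho}=\mathcal E(T)$. □

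We turn to the lower bound. The next lemma collects the geometric properties of the instances.

**Lemma 4** *With probability at least $0.99$, the output of Procedure 1 satisfies:*

(a) *$\sum_j\|(A^\top y)_j\|_2\le4$ for all $y\in Y_0$;*

(b) *$|\langle Ax,y\rangle|\le18$ for all $x\in\mathcal B_X$ and $y\in\mathcal B_Y$;*

(c) *$\|Ax^*-b\|_2\le0.03/R$ and $\|A^\top y^*-(0,\dots,0,U_Jw_J)\|_2\le0.03/R$.*

*Proof* Outside an event of probability at most $Je^{-n/2}+2e^{2n-9n/2}\le0.01$, we have

$$\|Z_j\|_2\le\sqrt m+2\sqrt n\le1.1\sqrt m,\qquad\|Z_j^\top z_\nu\|_2\le4\sqrt{\pi n/2}$$

for every $j\ge1$ and every node $\nu$ of depth $j$.

For a leaf $\nu$, put $p_j=\mathbf 1[\nu|j=\nu^*|j]$ for $0\le j\le J$, and $p_{-1}=p_{J+1}=0$. By (9) and Proposition 2,

$$\|U_j\|_2\le3,\qquad\|U_j^\top z_{\nu|j}-p_jw_j\|_2\le\delta+4\sqrt{\pi n/m}\le3\delta.\tag{11}$$

These bounds also hold for $j=0$ if we set $z_{\nu|0}=1$. Since $O_jw_{j-1}=w_j=O_{j+1}^\top w_{j+1}$, formula (10) gives

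$$(Ax^\nu)_j=(p_{j+1}-p_{j-1})U_jw_j+e_j,\qquad(A^\top y^\nu)_j=(p_{j-1}-p_{j+1})U_jw_j+e_j\tag{12}$$

for even and odd $j$ respectively, with $\|e_j\|_2\le18\delta$.

The sequence $p_0,\dots,p_J$ is nonincreasing. So at most two coefficients are nonzero in the first formula of (12), and exactly one is nonzero in the second. As $18J\delta<1$, this proves (a) and the bound $\|Ax^\nu\|_2\le7$.

By (10) and (11), $\|A\|_2\le18$. Thus $|\langle Ax,y\rangle|$ is at most $18$ on $\mathbb B\times\mathbb B$ and at most $7$ on $X_0\times\mathbb B$. By (a), it is at most $4\sqrt{\pi/2}$ on $(X_0\cup\mathbb B)\times Y_0$. Taking convex hulls proves (b).

For $\nu=\nu^*$, the only nonzero coefficients in (12) occur at $j=0$ and $j=J$. Both equal 1, and $U_0w_0=1$. Since $R\le1.5\sqrt J$, each error vector has norm at most $18\delta\sqrt J\le0.03/R$. This proves (c). □

We need two standard conditioning facts; see [1, 23], and [2, 25] for related arguments in lower bounds. They concern a deterministic procedure that makes boundedly many adaptive products, and both follow by induction on the number of products. The *transcript* is the list of queries and answers.

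**(G)** Let $M$ be a standard Gaussian matrix. Let $E$ be the span of the vectors multiplied by $M^\top$, and $F$ the span of those multiplied by $M$. Given the transcript, $M$ is distributed as $\bar M+\Pi_{E^\perp}Z\Pi_{F^\perp}$, where $\bar M$ is determined by the transcript and $Z$ is standard Gaussian.

**(H)** Let $O$ be a Haar orthogonal matrix. Let $D$ be the span of the vectors multiplied by $O$ and of the answers returned by $O^\top$. The transcript determines $O$ on $D$. Given the transcript, the restriction of $O$ to $D^\perp$ is a uniformly random isometry onto $(OD)^\perp$.

The following lemma is the key step. It shows that a vector from a known balanced list cannot be detected inside a Gaussian matrix, even when the queries depend on the list.

**Lemma 5** *Let $c_1,\dots,c_N$ be balanced, and let $w\in\mathbb R^n$ be a unit vector. Under $\mathbb P_0$, let $M$ be a standard Gaussian $m\times n$ matrix. Under $\mathbb P_1$, let*

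$$M=\tfrac1{\sqrt2}c_iw^\top+Z\big(I-(1-\tfrac1{\sqrt2})ww^\top\big),$$

*where $i$ is uniform and $Z$ is an independent standard Gaussian matrix. Consider a procedure as in* (G) *for which always $\dim E\le s$ and $\|\Pi_Fw\|_2^2\le\theta$. Then the total variation distance between the two laws of its transcript is at most*

$$\frac{3(s+m\theta)+12}{\ln N}\le\frac1{50J^2}.\tag{13}$$

*Proof* Let $\Lambda(c,a)$ be the density, with respect to $\gamma_m\otimes\gamma_m$, of two jointly Gaussian standard vectors with cross-covariance $I/\sqrt2$. Then $\Lambda$ is symmetric, and $\Lambda(c,\cdot)$ is the density of $\mathcal N(c/\sqrt2,I/2)$ with respect to $\gamma_m$.

The matrix $M(I-ww^\top)$ has the same law under both measures, and under both it is independent of $Mw$. Hence $d\mathbb P_1/d\mathbb P_0=\frac1N\sum_i\Lambda(c_i,Mw)$. The likelihood ratio of the transcript is therefore

$$\frac1N\sum_{i=1}^N\phi(c_i),\qquad\phi(c):=\mathbb E_0[\Lambda(c,Mw)\mid\text{transcript}].\tag{14}$$

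By (G), the conditional law of $Mw$ under $\mathbb P_0$ is $\mathcal N(\bar Mw,\kappa\Pi_{E^\perp})$, where $\kappa=\|\Pi_{F^\perp}w\|_2^2\in[1-\theta,1]$. By the symmetry of $\Lambda$, the function $\phi$ is the density with respect to $\gamma_m$ of

$$Q:=\mathcal N(\bar Mw/\sqrt2,\ \Sigma),\qquad\Sigma:=\tfrac12(I+\kappa\Pi_{E^\perp}).$$

So $\ln\phi$ is a polynomial of degree at most two for every transcript, and (7) applies to all sets $\{\phi>a\}$ with $a>0$. With $H=N^{1/6}$ we obtain

$$\begin{aligned}\frac1N\sum_i\phi(c_i)&\ge\int_0^H\big(\gamma_m(\phi>a)-N^{-1/3}\big)\,da\\&=\int\min\{\phi,H\}\,d\gamma_m-N^{-1/6}\ \ge\ 1-Q(\phi>H)-N^{-1/6}.\end{aligned}\tag{15}$$

Let $\mathrm{KL}:=\int\ln\phi\,dQ$. Since $-a\ln a\le1$ for $a\in(0,1]$, we have $\int(\ln\phi)_+\,dQ\le\mathrm{KL}+1$. Markov's inequality gives $Q(\phi>H)\le(\mathrm{KL}+1)/\ln H$. For Gaussian measures,

$$2\,\mathrm{KL}=\int\|c\|_2^2\,dQ(c)-m-\ln\det\Sigma.$$

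The average of $Q$ over the transcript under $\mathbb P_0$ is $\gamma_m$, so the first two terms cancel in expectation. Moreover, since $\theta\le1$,

$$-\ln\det\Sigma\le s\ln2-m\ln(1-\theta/2)\le s+m\theta.$$

Hence $\mathbb E_0\mathrm{KL}\le(s+m\theta)/2$. By (14) and (15), the total variation distance is

$$\mathbb E_0\Big(1-\frac1N\sum_i\phi(c_i)\Big)_+\le\frac{3(s+m\theta)+6}{\ln N}+N^{-1/6},$$

and $N^{-1/6}\le6/\ln N$. Finally, (6) gives $m\theta=1.6\cdot10^9PJ^7$ and $\ln N\ge CPJ^9$. This proves the inequality in (13) for large $C$. □

Now fix a deterministic method with $T$ rounds of width $P$ and output $\hat x$. If it is defined only for some matrices, extend it to all matrices within the same query limits and with the same output set. Split each round into two *stages*, one for $A$ and one for $A^\top$, and add a last stage that computes $A\hat x$. There are $S=2T+1\le J/2$ stages.

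By (10), a stage can be carried out in three steps, each performed for all of its vectors at once:

1. Compute $\xi_j=U_j^\top\zeta_j$ for the input blocks $\zeta_j$.
2. Compute $O_{j+1}\xi_j$ and $O_j^\top\xi_j$, whenever the rotation is defined.
3. Multiply the differences in (10) by the matrices $U_j$.

Let $F_j^k\subset\mathbb R^n$ be the span of all vectors $\xi_j$, $O_j\xi_{j-1}$ and $O_{j+1}^\top\xi_{j+1}$ that occur in the first $k$ stages. For $k\le S$, we have $\dim F_j^k\le2PS\le s$. Each $U_j^\top$ is applied to at most $s$ vectors.

**Lemma 6** *With probability at least $0.98$ over Procedure 1, $\|\Pi_{F_J^S}w_J\|_2\le\sqrt\theta$.*

*Proof* Put $\tau=\sqrt\theta/J$. For $0\le k\le S$, define the event

$$\mathcal G_k:=\big\{\|\Pi_{F_j^k}w_j\|_2\le k\tau\ \text{ for all }2k\le j\le J\big\}.$$

The event $\mathcal G_0$ always holds, and $\mathcal G_S$ implies the claim. Since $S\le J/2$, it suffices to prove

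$$\mathbb P(\mathcal G_k\setminus\mathcal G_{k+1})\le\frac1{25J},\qquad0\le k<S.\tag{16}$$

Fix $k$. We regard $\mathcal G_k\setminus\mathcal G_{k+1}$ as an event determined by the matrices $M_j$ and $O_j$. We first remove the path from the deep levels, and then bound the probability of the event in the resulting model.

*Removing the path.* For $2k\le j\le J$, let $\mathbb P^{(j)}$ be the law in which $M_{j+1},\dots,M_J$ are replaced by standard Gaussian matrices, independent of each other and of everything else. Thus $\mathbb P^{(J)}=\mathbb P$.

To compare $\mathbb P^{(j)}$ with $\mathbb P^{(j-1)}$ for $j>2k$, condition on all rotations, on the node $\nu^*|(j-1)$, and on all $M_i$ with $i\ne j$. These data have the same law under both measures. They determine $w_j$, and they leave $\nu^*|j$ uniform among the children of $\nu^*|(j-1)$. By Proposition 2(a), the two conditional laws of $M_j$ are those of Lemma 5.

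Consider the procedure that runs the first $k$ stages and the first two steps of stage $k+1$, with one change. It stops before any product with $M_j$ that would make $\|\Pi_Fw_j\|_2^2>\theta$, where $F$ is the span of the vectors multiplied by $M_j$.

Those vectors lie in $F_j^k$, and $k\tau\le\sqrt\theta$. So if the procedure stops early, $\mathcal G_k$ fails. If it does not, its transcript and the conditioning data determine all the spaces $F_i^k$ and $F_i^{k+1}$. In either case they determine whether $\mathcal G_k\setminus\mathcal G_{k+1}$ occurs. Lemma 5 applies to this procedure, and summing over $j$ gives

$$\mathbb P(\mathcal G_k\setminus\mathcal G_{k+1})\le\mathbb P^{(2k)}(\mathcal G_k\setminus\mathcal G_{k+1})+\frac1{50J}.\tag{17}$$

*The next rotation.* Under $\mathbb P^{(2k)}$, the matrix $O:=O_{2k+1}$ is independent of all the $M_i$ and all the other rotations. Condition on these, and on the transcript of the products with $O$ and $O^\top$ in the first $k$ stages. The subspace $D$ in (H) lies in $F_{2k}^k$. Hence $\dim D\le s$, and $\|\Pi_Dw_{2k}\|_2\le k\tau$ on $\mathcal G_k$.

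Let $j\ge2k+2$. The vectors that stage $k+1$ adds to $F_j^k$ are computed without any further product with $O$ or $O^\top$. So $F_j^{k+1}$ is determined by the conditioning, as are $w_{2k}$ and $W:=O_j\cdots O_{2k+2}$. Since $w_j=WOw_{2k}$,

$$\|\Pi_{F_j^{k+1}}w_j\|_2\le\|\Pi_Dw_{2k}\|_2+\|\Pi_{F_j^{k+1}}WO\,\Pi_{D^\perp}w_{2k}\|_2.$$

By (H), the vector $O\Pi_{D^\perp}w_{2k}$ is uniform on a centered sphere of radius at most one in a subspace of dimension at least $n-s$. The last term therefore has conditional second moment at most $s/(n-s)\le2s/n$.

On $\mathcal G_k\setminus\mathcal G_{k+1}$, this term exceeds $\tau$ for some $j$. Markov's inequality and a union bound give

$$\mathbb P^{(2k)}(\mathcal G_k\setminus\mathcal G_{k+1})\le\frac{2Js}{n\tau^2}=\frac1{50J}.$$

Together with (17), this proves (16). □

**Proposition 7** *Consider a randomized method with $T$ rounds of width $P$ whose output lies in $R\mathbb B$. There is a matrix $A$ that satisfies Lemma 4(a), (b) and $\min_{x\in X_0}\|Ax-b\|_2\le0.03/R$, and for which, with probability at least $0.9$,*

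$$\max_{y\in Y_0}\langle A\hat x-b,y\rangle\ge0.85.\tag{18}$$

*Proof* Fix the seed and draw $A$ by Procedure 1. With probability at least $0.97$, the conclusions of Lemmas 4 and 6 hold, together with (11). The last stage puts $U_J^\top\hat x_J$ in $F_J^S$. So, for large $C$,

$$|\langle U_Jw_J,\hat x_J\rangle|\le\sqrt\theta\,\|U_J^\top\hat x_J\|_2\le3R\sqrt\theta\le0.1.$$

By Lemma 4(c), $\langle b-A\hat x,y^*\rangle\ge1-0.1-0.03$. As $-y^*\in Y_0$, this gives (18).

Thus, with probability at least $0.97$ over the seed and the matrix, $A$ has the stated properties and (18) holds. Fubini's theorem yields a fixed matrix as claimed. □

We can now state the main result. For given $T$ and $P$, the same family of objectives proves the lower bound for all $\rho$, $\Omega_X$ and $\Omega_Y$. Only the norms, the feasible ball and the scaling change.

**Theorem 8** *There is an absolute constant $c>0$ such that the following holds for all $\rho\in[0,1]$, $L,L_A>0$, $\Omega_X,\Omega_Y\in[1,\infty]$ and integers $T,P\ge1$, with $\mathcal E(T)$ as in* (4).

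(a) *For every setup with these parameters, a deterministic method with $T$ rounds of width one achieves $f(\hat x)-f^*\le9\mathcal E(T)$ for all $A$ with $\|A\|\le L_A$.*

(b) *There is a setup with these parameters and with $d_X,d_Y=O(PT^{13})$ that has the following property. For every randomized method with $T$ rounds of width $P$, there is a matrix $A$ with $\|A\|\le L_A$ such that, with probability at least $0.9$,*

$$f(\hat x)-f^*\ge c\,\mathcal E(T).$$

*Proof* Part (a) is Lemma 3. For part (b), we construct the norms and the objective, verify (2), and rescale.

*The norms.* Put $\lambda_X=R/\sqrt{\omega_X}$ and $\lambda_Y=R/\sqrt{\omega_Y}$. Both lie in $[1,R]$. Let $\|\cdot\|_X$ and $\|\cdot\|_Y$ be the norms with unit balls

$$\lambda_X\mathcal B_X\cap R\mathbb B\qquad\text{and}\qquad\lambda_Y\mathcal B_Y\cap R\mathbb B.\tag{19}$$

These balls contain $X_0$ and $Y_0$ respectively. Since $\mathbb B\subset\mathcal B_X$,

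$$\|x\|_2/R\le\|x\|_X\le\|x\|_2/\lambda_X.$$

Hence $v_X(x):=\|x\|_2^2/(2\lambda_X^2)$ is a prox-function of size $R^2/\lambda_X^2=\omega_X\le\Omega_X$. Likewise, $v_Y(y):=\|y\|_2^2/(2\lambda_Y^2)$ has size $\omega_Y\le\Omega_Y$. Every matrix satisfying Lemma 4(b) has

$$\|A\|\le18\lambda_X\lambda_Y=\frac{162\,T}{\sqrt{\omega_X\omega_Y}}=:\alpha.\tag{20}$$

*The objective.* Let $X$ be the unit ball of $\|\cdot\|_X$, let $Y=Y_0$, and let

$$\chi(y)=\langle b,y\rangle+\frac{\|y\|_2^2}{4R^2}.$$

The quadratic term lies in $[0,1/4]$ on $Y$. For the matrix of Proposition 7, we therefore have $f^*\le0.03$, while (18) gives $f(\hat x)\ge0.6$. So, with probability at least $0.9$,

$$f(\hat x)-f^*\ge1/2.\tag{21}$$

*Weak smoothness.* Since $\chi$ is strongly convex with modulus $1/(2R^2)$ in the Euclidean norm, $h$ is differentiable and $\nabla h$ is $2R^2$-Lipschitz in that norm. Also, $\nabla h$ takes values in $Y_0$. Fix $r$ and put

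$$\Delta(u):=h(r+u)-h(r)-\langle\nabla h(r),u\rangle.$$

Let $\sigma$ be the support function of $\mathcal B_Y$, so that $\|u\|_2\le\sigma(u)\le R\|u\|_2$. Then

$$\Delta(u)\le\min\{2\sigma(u),R^2\|u\|_2^2\}\le(2\sigma(u))^{1-\rho}(R\|u\|_2)^{2\rho}.$$

By (4), $\omega_Y^{(1+\rho)/2}\le T^{(1-\rho)/2}\le R^{1-\rho}$, and hence $R^{2\rho}\le\lambda_Y^{1+\rho}$. We obtain the two bounds

$$\Delta(u)\le2^{1-\rho}(\lambda_Y\sigma(u))^{1+\rho},\qquad\Delta(u)\le2^{1-\rho}(R\|u\|_2)^{1+\rho}.\tag{22}$$

The dual norm $|\cdot|$ is the support function of the second intersection in (19). It is therefore the infimal convolution of $\lambda_Y\sigma$ and $R\|\cdot\|_2$. So every $u$ splits as $u'+u''$ with $|u|=\lambda_Y\sigma(u')+R\|u''\|_2$. Convexity of $\Delta$ and (22) give

$$\Delta(u)\le\tfrac12\Delta(2u')+\tfrac12\Delta(2u'')\le2\big[(\lambda_Y\sigma(u'))^{1+\rho}+(R\|u''\|_2)^{1+\rho}\big]\le2|u|^{1+\rho}.$$

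Thus (2) holds with constant 4.

*Rescaling.* Replace $A$ by $A/\alpha$ and $h(r)$ by $h(\alpha r)/(4\alpha^{1+\rho})$. The new outer function is again of the form in (1), and the new problem has $L=L_A=1$. Since $\alpha$ is known, a method for the new problem is also a method for the old one. By (20) and (21), its error is at least

$$\frac1{8\alpha^{1+\rho}}\ge\frac{\mathcal E(T)}{8\cdot162^2}$$

with probability at least $0.9$. □

## 4 Two special cases

The experiments in [3] minimize a squared Euclidean residual and a polyhedral norm of a residual. The lower bound persists for objectives of these two types.

In this section, we say that the *optimal error is of order* $e(T)$ if both parts of Theorem 8 hold with $e(T)$ in place of $\mathcal E(T)$, possibly with other absolute constants. In particular, the lower bounds are worst cases over setups of dimension $O(PT^{13})$. The vector $b$ is known.

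### 4.1 Smooth optimization

**Corollary 9** *Let $f(x)=\frac12\|Ax-b\|_2^2$, where $\|Ax\|_2\le\|x\|_X$ for all $x$. Then the optimal error is of order $\min\{\Omega_X,T\}/T^2$.*

*Proof* The upper bound is Lemma 3 with $\rho=1$. For the lower bound, take $X$ and its norm as in the proof of Theorem 8. Lemma 4(b) gives $\|Ax\|_2\le18\lambda_X\|x\|_X$. By (18), $\|A\hat x-b\|_2\ge0.85/R$, so $f(\hat x)-f^*\ge1/(3R^2)$. Dividing $A$ and $b$ by $18\lambda_X$ leaves an error of at least $\omega_X/(972R^4)$, and $R^4=81T^2$. □

### 4.2 Structured nonsmooth optimization

**Corollary 10** *Let $f(x)=\max_{y\in Y}\langle Ax-b,y\rangle$, where $Y$ is a symmetric polytope.*

(a) *If $Y$ lies in the unit ball of $\|\cdot\|_Y$ and $\|A\|\le1$, the optimal error is of order*
$$\frac{\sqrt{\min\{\Omega_X,T\}\min\{\Omega_Y,T\}}}T.$$

(b) *Let $2\le p\le\infty$. For all $T,P$ there are a unit $\ell_p$ ball $X$, a polytope $Y$ and a vector $b$, in dimension $O(PT^{13})$, with the following property. For every randomized method with $T$ rounds of width $P$, there is a matrix $A$ such that $f$ is 1-Lipschitz in $\ell_p$ and $f(\hat x)-f^*\ge T^{-1/p}/22$ with probability at least $0.9$.*

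*Proof* (a) Condition (2) holds with $\rho=0$ and $L=2$, which gives the upper bound. For the lower bound, use the norms (19), the same $X$ as in Theorem 8, and $Y=Y_0$. Proposition 7 gives (21). Now divide $A$ and $b$ by $\alpha$.

(b) Take $Y=Y_0$. All coordinates of all the vectors $x^\nu$ have the same absolute value. So these vectors have a common $\ell_p$ norm,

$$R_p=\sqrt{\pi/(2m)}\,\big((2T+2)m\big)^{1/p}.$$

The $\ell_p$ ball of radius $R_p$ contains $X_0$, and by Hölder's inequality it lies in $R\mathbb B$. Proposition 7 gives (21) on this ball.

By Lemma 4(a), for $y\in Y$,

$$|\langle Ax,y\rangle|\le4\max_j\|x_j\|_2\le4m^{1/2-1/p}\|x\|_p.$$

The product of this Lipschitz bound and $R_p$ is $4\sqrt{\pi/2}\,(2T+2)^{1/p}\le11T^{1/p}$. Rescaling proves the claim. □

In the instances of part (a), the prox-function $v_Y$ has modulus $\sigma_v=1$ and Bregman diameter $D_{v,Y}\le2\Omega_Y$. So the factor $\sqrt{D_{v,Y}/\sigma_v}$ in the smoothing bounds of [3, 14, 18] cannot be improved in general, throughout the range $\Omega_Y\le T$ in which smoothing is competitive with the subgradient method.

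Part (b) matches the black-box order $T^{-1/p}$ of [17]. For a box, which is the case $p=\infty$, it shows that for some $Y$ a small constant accuracy already requires $\Omega(d_X^{1/13})$ products.

## 5 Concluding remarks

We determined the matrix-vector complexity of max-type convex minimization, up to absolute constants, in the worst case over high-dimensional setups with given smoothness and prox-function sizes. Randomization and polynomially many parallel products do not improve on the best of four classical schemes. The lower bound also applies to any larger class that contains (1), such as composite problems with functional constraints of the kind studied in [3].

An improvement like that of [11] must therefore use some property of the setup beyond these parameters. Two questions remain open here. One is to identify the property that governs the complexity of a given pair of sets. The other is to find the smallest dimension in which Theorem 8(b) holds.
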